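# A short proof of the convergence criterion for weak greedy approximation by the multivariate Haar system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamont and Temlyakov characterized the weakness sequences for which the Weak Thresholding Greedy Algorithm with regard to the tensor product Haar basis converges in $L_p([0,1]^d)$, $1<p<2$, $d\ge1$. We give a short proof of their criterion. The known proof rests on Wojtaszczyk's logarithmic estimate for sums of Haar functions. We replace that estimate by a counting argument for halves of dyadic intervals and Hölder's inequality, and we recover it as a corollary. The only property of the Haar basis that we quote is the classical Littlewood–Paley theorem.

## 1. Introduction

The subject of this note is convergence of a weak greedy algorithm in $L_p:=L_p([0,1]^d)$. We first describe the basis and the algorithm.

Dyadic intervals are the intervals $[l2^{-s},(l+1)2^{-s})\subseteq[0,1)$ with integers $l,s\ge0$. A dyadic rectangle is a product of $d$ dyadic intervals. The univariate Haar system $\mathcal H_p$ consists of the constant $1$ and one function for each dyadic interval $I$. This function equals $|I|^{-1/p}$ on the left half of $I$, $-|I|^{-1/p}$ on the right half, and $0$ elsewhere. Let $\mathcal H_p^d:=\mathcal H_p\times\dots\times\mathcal H_p$ be the tensor product system. Its elements are mutually orthogonal, and each $h\in\mathcal H^d_p$ satisfies
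$$|h|=|R|^{-1/p}\chi_R \tag{1.1}$$
for a dyadic rectangle $R$, the support of $h$. Each dyadic rectangle is the support of at least one and at most $2^d$ elements of $\mathcal H_p^d$.

We take the following classical result for granted. See [KS, Ch. 3] for $d=1$; the standard tensor product version is used in [W], [KT] and [DGHKT].

**Littlewood–Paley theorem.** *For $1<p<\infty$ the system $\mathcal H_p^d$ is an unconditional basis of $L_p$. If $f=\sum_h c_h(f)h$ and $S(f):=\big(\sum_h|c_h(f)h|^2\big)^{1/2}$, then*
$$C_1(p,d)\|f\|_p\le\|S(f)\|_p\le C_2(p,d)\|f\|_p.$$

Let $\tau=\{t_k\}_{k=1}^\infty$, $t_k\in[0,1]$, be a weakness sequence. Given $f\in L_p$, the Weak Thresholding Greedy Algorithm (WTGA) selects different functions $g_1,g_2,\ldots\in\mathcal H_p^d$ subject to
$$|c_{g_k}(f)|\ge t_k\max_{h\notin\{g_1,\dots,g_{k-1}\}}|c_h(f)|, \tag{1.2}$$
and forms the approximants
$$G_m^\tau(f):=\sum_{k=1}^m c_{g_k}(f)g_k .$$
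The WTGA *converges* if $\|f-G_m^\tau(f)\|_p\to0$ for every $f\in L_p$ and every selection allowed by (1.2).

This algorithm was introduced by Kamont and Temlyakov [KT]; see also the book [T2] and the recent paper [SpT]. The main convergence theorem of [KT] for the Haar system, Theorem 3 there, reads as follows. If $t_k\to0$, then $\{t_k^*\}$ denotes the positive terms of $\tau$ in nonincreasing order, followed by zeros if there are only finitely many.

**Theorem 1** ([KT]). *Let $d\ge1$ and $1<p<2$. The WTGA with regard to $\mathcal H_p^d$ and $\tau$ converges in $L_p$ if and only if either*

(i) *$t_k\not\to0$, or*

(ii) *$t_k\to0$ and*
$$\sum_{k=2}^\infty (t_k^*)^2\big(k(\log k)^{1-d}\big)^{2/p-1}=\infty. \tag{1.3}$$

We prove this theorem in full. The other theorems of [KT] are neither used nor reproved.

The proof in [KT], the only one known to us, starts from a convergence criterion for general unconditional bases and a proposition that removes the zeros of $\tau$. It then cuts the series into blocks, combines the blocks by a lower $\ell_2$-estimate, and applies to each block the inequality
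$$\Big\|\sum_{h\in\Lambda}h\Big\|_p\ge C(p,d)\,m^{1/p}(\log 2m)^{-(d-1)(1/p-1/2)},\qquad \#\Lambda=m\ge1,\quad 1<p<2. \tag{1.4}$$
The real difficulty lies in (1.4), which [KT] quotes without proof. It is due to Temlyakov [T1] for $d=2$, $p\ge4/3$, and to Wojtaszczyk [W] in general. Tensor products of other greedy bases are treated in [KPT].

Our argument needs none of these steps. Put
$$\alpha:=2/p-1\in(0,1),\qquad L(k):=1+\log_2k,\qquad w_k:=\big(kL(k)^{1-d}\big)^{\alpha}.$$
Then (1.3) says that $\sum_{k\ge1}(t_k^*)^2w_k=\infty$. The necessity part of Theorem 1 reduces to Parseval's identity. The sufficiency part is an immediate consequence of the next inequality.

**Theorem 2.** *Let $d\ge1$, $1<p<2$ and $f\in L_p$. Suppose that $g_1,\dots,g_N\in\mathcal H^d_p$ are different, that $b_1\ge\dots\ge b_N>0$, and that $|c_{g_k}(f)|\ge b_k$ for all $k$. Then*
$$\sum_{k=1}^N b_k^2w_k\le 8^d\|S(f)\|_p^2\le C(p,d)\|f\|_p^2 .$$

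Up to the constant, this inequality is implicit in [KT], where it comes from (1.4). Our contribution is its direct proof. The logarithm enters through one elementary fact: given $n$ dyadic intervals, one can choose a half of each so that no point is covered more than $L(n)$ times.

Several ingredients are borrowed.

- The choice of halves is the heavy–light decomposition of a tree, due to Sleator and Tarjan [ST].
- Passing from sets to large subsets with small overlap is the idea behind sparse families; see [LN].
- Weighting by a power of the square function is a standard device in martingale inequalities; see [G]. Related weights for Haar multipliers are constructed in [MP].
- From [KT] we keep the observation that divergence means a nonzero coefficient is never selected. We also keep the ordering by measure of support in the counterexample.

In Section 2 we derive Theorem 1 from Theorem 2. Section 3 contains the proof of Theorem 2. In Section 4, which is not needed for Theorem 1, we deduce (1.4) and its dual.

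Throughout, $C(p,d)$ denotes positive constants depending only on $p$ and $d$. We write $A\asymp B$ if $A/B$ lies between two such constants.

## 2. The convergence criterion

**Proof of Theorem 1.** *Necessity.* Suppose that $t_k\to0$ and $\sum(t_k^*)^2w_k<\infty$. We construct a divergent realization of the WTGA.

List $\mathcal H_p^d$ as $h_1\equiv1,h_2,h_3,\dots$ so that the measures of the supports do not increase. There are $\binom{s+d-1}{d-1}2^s$ dyadic rectangles of measure $2^{-s}$. Hence the number of Haar functions with support of measure at least $2^{-s}$ is $\asymp(s+1)^{d-1}2^s$. If the support of $h_j$ has measure $2^{-s}$, it follows that $j\asymp(s+1)^{d-1}2^s$ and $L(j)\asymp s+1$. So, by (1.1),
$$\|h_j\|_2^2=2^{s\alpha}\asymp w_j .$$
Since $w_{2j}\le2w_j$, the orthogonal series
$$f:=h_1+\sum_{j=1}^\infty t_j^*h_{2j}$$
converges in $L_2$, and therefore in $L_p$.

If $t_k>0$, let $j(k)$ be the position of this term in the rearrangement, so that $t_k=t^*_{j(k)}$ and $j(\cdot)$ is injective. At step $k$ select
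$$g_k:=h_{2j(k)}\quad\text{if } t_k>0,\qquad g_k:=h_{2k+1}\quad\text{if } t_k=0 .$$
The $g_k$ are different, $c_{g_k}(f)=t_k$, and all coefficients of $f$ lie in $[0,1]$. Thus (1.2) holds. The function $h_1$ is never selected, and all other Haar functions have integral zero. Consequently, for every $m$,
$$\|f-G_m^\tau(f)\|_p\ge\int_{[0,1]^d}\big(f-G_m^\tau(f)\big)\,dx=1 .$$

*Sufficiency.* Suppose that $G_m^\tau(f)\not\to f$ for some $f$ and some selection $\{g_k\}$. The basis is unconditional, so some $h$ with $\delta:=|c_h(f)|>0$ is never selected. By (1.2),
$$|c_{g_k}(f)|\ge\delta t_k,\qquad k=1,2,\dots .$$
Coefficients with regard to a normalized basis tend to zero. Hence $t_k\to0$, and (i) fails.

Now take any $N$ with $t_N^*>0$. Apply Theorem 2 with $b_k=\delta t_k^*$, $k\le N$, to the functions selected at the corresponding steps. We get
$$\sum_{k=1}^N(t_k^*)^2w_k\le C(p,d)\,\delta^{-2}\|f\|_p^2 .$$
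The bound does not depend on $N$, so (ii) fails too. ∎

## 3. Proof of Theorem 2

We start on the line. Recall that two dyadic intervals are either disjoint or nested.

**Lemma 3.1.** *Let $\mathcal I$ be a set of $n\ge1$ dyadic intervals.*

(a) *Among the halves of these intervals there are $n+1$ pairwise disjoint ones.*

(b) *One can choose a half $I'$ of each $I\in\mathcal I$ so that $\sum_{I\in\mathcal I}\chi_{I'}\le L(n)$.*

*Proof.* (a) We use induction on $n$, the case $n=1$ being clear. Remove a shortest interval $I$ and take $n$ disjoint halves of the remaining intervals. None of these halves is strictly contained in $I$, for then its parent would be contained in $I$ and, being different from $I$, would be shorter. So each of them either misses $I$ or contains $I$, and at most one contains $I$. Discard that one, if it exists, and add both halves of $I$.

(b) Let $\nu(J)$ be the number of members of $\mathcal I$ contained in $J$. Choose as $I'$ a half of $I$ with the smaller value of $\nu$, so that $\nu(I')\le\nu(I)/2$. Suppose that a point lies in $I_1',\dots,I_r'$, where $I_1\supsetneq\dots\supsetneq I_r$. Then $I_{i+1}\subseteq I_i'$, and so $\nu(I_{i+1})\le\nu(I_i)/2$. Therefore $1\le\nu(I_r)\le2^{1-r}n$, that is, $r\le L(n)$. ∎

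We now use (b) in the first $d-1$ variables and (a) in the last one. This is the source of the exponent $d-1$.

**Lemma 3.2.** *Let $\mathcal R$ be a set of $n\ge1$ dyadic rectangles and let $\mu$ be a Borel probability measure on $[0,1)^d$. Then there are $R\in\mathcal R$ and a rectangle $E\subset R$ such that*
$$|E|=2^{-d}|R|,\qquad \mu(E)\le L(n)^{d-1}/n .$$

*Proof.* For $d=1$ this follows from Lemma 3.1(a). Let $d\ge2$. Write the members of $\mathcal R$ as $P\times I$, with base $P=I_1\times\dots\times I_{d-1}$. For each $j\le d-1$ separately, apply Lemma 3.1(b) to the set of $j$-th sides of the rectangles, and put $P':=I_1'\times\dots\times I'_{d-1}$. Multiplying the $d-1$ bounds gives
$$\sum_P\chi_{P'}\le L(n)^{d-1},$$
where the sum runs over different bases.

For each base $P$, apply Lemma 3.1(a) to $\{I:P\times I\in\mathcal R\}$, and form the rectangles $E=P'\times J$ with the resulting disjoint halves $J$. Altogether we obtain at least $n$ rectangles $E$. Each lies in some $R\in\mathcal R$ with $|E|=2^{-d}|R|$, and
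$$\sum_E\chi_E\le\sum_P\chi_{P'\times[0,1)}\le L(n)^{d-1}.$$
Integrate with respect to $\mu$ and take an $E$ of least $\mu$-measure. ∎

**Proof of Theorem 2.** Put $F:=\big(\sum_{k=1}^Nb_k^2g_k^2\big)^{1/2}$. Since $F\le S(f)$, it suffices, by the Littlewood–Paley theorem, to show that
$$\sum_{k=1}^Nb_k^2w_k\le8^d\|F\|_p^2 .$$
By homogeneity we may assume $\|F\|_p=1$. Then $d\mu:=F^p\,dx$ is a probability measure.

Let $R_k$ be the support of $g_k$. The step function $F$ is positive on $R_k$, so we can define
$$u_k:=|R_k|^{-2/p}\int_{R_k}F^{p-2}\,dx .$$
By (1.1),
$$\sum_{k=1}^Nb_k^2u_k=\int_{\{F>0\}}F^2F^{p-2}\,dx=1. \tag{3.1}$$

For a rectangle $E\subset R_k$ with $|E|=2^{-d}|R_k|$, Hölder's inequality gives
$$|E|=\int_E(F^{p-2})^{p/2}(F^p)^{1-p/2}\,dx\le\Big(\int_EF^{p-2}\,dx\Big)^{p/2}\mu(E)^{1-p/2}.$$
Raising this to the power $2/p$ and dividing by $|R_k|^{2/p}$, we obtain
$$u_k\ge2^{-2d/p}\mu(E)^{-\alpha}. \tag{3.2}$$

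Any $m$ of the functions $g_k$ have $n$ different supports, where $2^{-d}m\le n\le m$. By Lemma 3.2, for one of these functions we can use (3.2) with $\mu(E)\le2^dL(m)^{d-1}/m$. For that function,
$$u_k\ge2^{-2d/p-d\alpha}w_m\ge8^{-d}w_m .$$
Let $v_1\le\dots\le v_N$ be the numbers $u_k$ in nondecreasing order. Applying the last observation to the $m$ smallest of them, we see that $v_m\ge8^{-d}w_m$ for every $m\le N$.

Since the $b_k$ do not increase, (3.1) and the rearrangement inequality yield
$$1=\sum_{k=1}^Nb_k^2u_k\ge\sum_{k=1}^Nb_k^2v_k\ge8^{-d}\sum_{k=1}^Nb_k^2w_k .$$
This proves Theorem 2, and with it Theorem 1. ∎

## 4. Some inequalities for Haar polynomials

Theorem 2 contains both logarithmic estimates from [T1] and [W]. In [KT] these estimates also govern the rate of greedy approximation by the Haar system.

**Corollary 4.1.** *Let $d\ge1$, $1<p<2$, $1/p+1/q=1$ and $\beta:=(d-1)(1/p-1/2)$. Let $\Lambda\subset\mathcal H_p^d$ have $m\ge1$ elements, and let $\tilde h$ denote $h$ renormalized in $L_q$. Then*
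$$\Big\|\sum_{h\in\Lambda}h\Big\|_p\ge C(p,d)\,m^{1/p}L(m)^{-\beta},\qquad \Big\|\sum_{h\in\Lambda}\tilde h\Big\|_q\le C(p,d)\,m^{1/q}L(m)^{\beta}.$$

*Proof.* For $k\le m$ we have $w_k\ge k^\alpha L(m)^{-2\beta}$. Hence
$$\sum_{k=1}^m w_k\ge\frac{m^{2/p}L(m)^{-2\beta}}{1+\alpha},\qquad \sum_{k=1}^m\frac1{w_k}\le\frac{m^{2/q}L(m)^{2\beta}}{1-\alpha}.$$
The first assertion now follows from Theorem 2 with $f=\sum_{h\in\Lambda}h$ and $b_k=1$.

For the second, take $f$ with $\|f\|_p\le1$, and let $b_1\ge\dots\ge b_m$ be the numbers $|c_h(f)|$, $h\in\Lambda$. Note that $c_h(f)=\int f\tilde h\,dx$. The Cauchy–Schwarz inequality and Theorem 2, applied to the positive $b_k$, give
$$\Big|\int f\sum_{h\in\Lambda}\tilde h\,dx\Big|\le\sum_{k=1}^mb_k\le\Big(\sum_{k=1}^mb_k^2w_k\Big)^{1/2}\Big(\sum_{k=1}^m\frac1{w_k}\Big)^{1/2}\le C(p,d)\,m^{1/q}L(m)^\beta .$$
Taking the supremum over $f$ finishes the proof. ∎
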